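# Model-Based Reinforcement Learning Under Confounding by a Maximum Causal Entropy Expert

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study offline planning in contextual Markov decision processes (C-MDPs) whose context is seen by the data-generating expert but never recorded. The context may have any size and any memory, and we use no proxy, instrument, or sensitivity parameter. Instead, we assume that the expert follows the maximum causal entropy (MaxCausalEnt) policy for the recorded reward at a known temperature, and we determine what the data then imply. When the context determines the dynamics, reweighting trajectories by an exponential of their return yields an exactly causal model, and sharp value bounds follow at every horizon. For general dynamics, a risk-sensitive Bellman equation on the behavior-averaged model gives a policy and a guarantee that holds in every compatible C-MDP. For mixing data of horizon $T$, no policy can improve this guarantee by more than $O(T^{2/3})$. The bounds can prove that the naive model ranks treatments incorrectly.

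## I. Introduction

Model-based reinforcement learning fits a model to data and plans in it [1]. The plan is reliable only if the model describes the effect of actions. This fails when the recorded actions were chosen using information that is missing from the dataset.

For example, a clinician may reserve an aggressive treatment for patients who appear likely to respond. If that judgment is not recorded, the treatment looks better than it is. The selection is not arbitrary, however, because the clinician is pursuing the outcome that the dataset records.

Earlier work has mainly followed two routes. Proximal methods identify policy values from proxies under rank or completeness conditions [3]–[6]. Sensitivity methods bound the confounder's influence by a user-chosen parameter, typically for memoryless confounders [7], [8] or a single confounded decision [9]. Kausik et al. [10] show that fitted Q-evaluation can have error linear in the horizon when confounders have memory. In economics, optimizing behavior is itself used as an identifying restriction, as in the static models of [13], [14].

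Venkatesh and Malikopoulos [2] proposed learning a surrogate for a C-MDP from state–action–reward data alone. They combine behavior-averaged transitions, a corrected reward, and the MaxCausalEnt framework [11]. Their correction requires a matrix of size $|\mathcal X||\mathcal Z|\times|\mathcal X|$ to be invertible, which is possible only with a single context. What such data can support when the context is nontrivial therefore remains open.

In this paper, we apply the MaxCausalEnt principle to the expert rather than to the fitted policy, and obtain three results.

1. A Bellman equation computed from the data gives a guarantee for every hidden context process (Theorem 1).
2. For deterministic dynamics, we identify a causal surrogate model and the exact range of each deterministic policy's value (Theorem 2).
3. For mixing data, the guarantee of Theorem 1 is the best possible up to $O(T^{2/3})$, for both evaluation and planning (Theorem 3).

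The main difficulty lies in the third result. We must build an unfavorable environment whose own MaxCausalEnt expert reproduces the data distribution exactly.

Section II formulates the problem, and Section III solves it. Section IV gives a numerical example, and Section V concludes.

## II. Problem Formulation

A C-MDP has a finite state space $\mathcal X$, a finite action space $\mathcal U$ with $|\mathcal U|\ge2$, and a standard Borel context space $\mathcal Z$. The full state $Y_t=(X_t,Z_t)$ has an arbitrary initial law and an arbitrary transition kernel $\mathsf P(\cdot\mid y,u)$. The reward $R_t=r(Y_t,U_t)$, $t=0,\dots,T-1$, takes values in a finite subset of $[0,1]$. The context can store the time and the past, so the kernels may depend on both.

### A. The MaxCausalEnt Expert

Fix a known $\beta>0$. Set $V_T=0$ and
$$
Q_t(y,u)=\beta r(y,u)+\mathbb E[V_{t+1}(Y_{t+1})\mid y,u],\qquad V_t(y)=\log\sum_u e^{Q_t(y,u)}. \tag{1}
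$$

**Assumption 1.** The data are generated by the policy $g_t(u\mid y)=e^{Q_t(y,u)-V_t(y)}$.

This is the model of [11] and the dynamic logit model of [12], applied to the expert's own information.

### B. Observable Quantities

Let $O_t=(R_t,X_{t+1})$ and $H_t=(X_0,U_0,O_0,\dots,U_{t-1},O_{t-1})$. Let $P$ be the law of $H_T$ under the expert, and write $\mathbb E^b$ for expectation under the expert. Since $g_t>0$, no policy produces a history outside the support of $P$. We consider only histories in that support.

Let $p(u,o\mid h)$ and $p(u\mid h)$ be the one-step conditionals of $P$. For $o=(r,x')$, define
$$
\bar M(o\mid h,u)=\frac{p(u,o\mid h)}{p(u\mid h)},\qquad m(u,o\mid h)=e^{-\beta r}p(u,o\mid h).
$$
Thus $\bar M$ is the behavior-averaged model. We also define
$$
F_{t,t'}=\sum_{j=t}^{t'-1}\big(\beta R_j-\log p(U_j\mid H_j)\big),\qquad v=\mathbb E^b[F_{0,T}],\qquad v(h)=\mathbb E^b[F_{t,T}\mid H_t=h].
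$$
Throughout, subscripts $t,t'$ denote a sum over $t\le j<t'$. We omit them for the full horizon.

### C. The Planning Problem

The planner sees only $H_t$. Given nonempty compact sets $\Pi(x)\subseteq\Delta(\mathcal U)$, let $\Pi$ be the class of policies with $\pi(\cdot\mid H_t)\in\Pi(X_t)$. Singletons give the evaluation of a state-based policy, and $\Pi(x)=\Delta(\mathcal U)$ gives unrestricted planning.

The planner's score is $L=\sum_t\ell(X_t,U_t,O_t)$, where $\ell\in[0,1]$. Lower bounds for $\ell=r$ and $\ell=1-r$ give two-sided bounds on the return.

A C-MDP $\mathcal M$, with any context space, is *compatible* if its expert generates exactly $P$.

**Problem 1.** Determine $\sup_{\pi\in\Pi}\inf_{\mathcal M\text{ compatible}}\mathbb E^\pi_{\mathcal M}[L]$, and find a policy that attains it.

## III. Solution Approach

We first derive a Bellman equation that is valid for all compatible models. We then represent C-MDPs by random trees. This representation solves the deterministic case and lets us construct worst-case models in general.

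### A. A Deconfounded Bellman Equation

The *interventional kernel* $M(o\mid h,u)$ of a C-MDP is the law of $O_t$ given $H_t=h$ and $U_t=u$ under a planner's policy. It does not depend on that policy. For any kernel $M$, write
$$
A_{t,t'}=\sum_{j=t}^{t'-1}\log\frac{M(O_j\mid H_j,U_j)}{m(U_j,O_j\mid H_j)}.
$$

**Lemma 1 (Consequences of Soft Optimality).** In every compatible C-MDP, for every history $h$ at time $t$:

(a) $\mathbb E^\pi[A]\le\mathbb E[V_0]$ for every policy $\pi$ of the planner.

(b) $\mathbb E^b[V_t\mid h]\le\mathbb E^b[F_{t,t'}+V_{t'}\mid h]$ for $t'\ge t$. In particular, $\mathbb E[V_0]\le v$.

(c) The function $\gamma(h)=\mathbb E^b[e^{-V_t}\mid h]$ satisfies $\gamma(h)\le\sum_o m(u,o\mid h)\gamma(h,u,o)$ for every $u$.

*Proof.* By (1), under any policy,
$$
\mathbb E\Big[\sum_{j=t}^{t'-1}\log g_j(U_j\mid Y_j)\,\Big|\,h\Big]=\mathbb E[\beta R_{t,t'}+V_{t'}-V_t\mid h]. \tag{2}
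$$
Hence the relative entropy of the full trajectory law under $\pi$, with respect to that under $g$, is $\mathbb E^\pi[\sum\log\pi-\beta R]+\mathbb E[V_0]$. For the observed trajectories it is $\mathbb E^\pi[\sum\log(\pi M/p)]$. The data-processing inequality gives (a).

Under the expert, $U_j$ is independent of $H_j$ given $Y_j$. Its conditional entropy given $Y_j$ is therefore at most that given $H_j$, and (2) gives (b).

Finally, Jensen's inequality gives
$$
e^{-V_t(y)}=g_t(u\mid y)e^{-Q_t(y,u)}\le g_t(u\mid y)e^{-\beta r(y,u)}\,\mathbb E[e^{-V_{t+1}}\mid y,u].
$$
Averaging over $Y_t$ given $h$ proves (c). ∎

For $s\ge0$ and a history $h$ ending in state $x$, set $\Phi^s_0=0$ and
$$
\begin{aligned}
\Phi^s_j(h,u)&=-\log\sum_o m(u,o\mid h)\,e^{-s\ell(x,u,o)-\Phi^s_{j-1}(h,u,o)},\\
\Phi^s_j(h)&=\max_{a\in\Pi(x)}\sum_u a(u)\,\Phi^s_j(h,u).
\end{aligned}\tag{3}
$$
Let $\pi^s$ choose a maximizer with $j=T-t$ at time $t$, and define
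$$
B=\sup_{s>0}\frac{\mathbb E[\Phi^s_T(X_0)]-v}{s}. \tag{4}
$$

**Theorem 1 (Guarantee for Every Hidden Context).** Under Assumption 1, every compatible C-MDP satisfies
$$
\mathbb E^{\pi^s}[L]\ge\frac{\mathbb E[\Phi^s_T(X_0)]-v}{s}\qquad\text{for all }s>0.
$$
Hence the value of Problem 1 is at least $B$.

*Proof.* By the Gibbs inequality,
$$
\sum_oM(o\mid h,u)\Big[\log\frac{M(o\mid h,u)}{m(u,o\mid h)}+s\ell+\Phi^s_{j-1}(h,u,o)\Big]\ge\Phi^s_j(h,u).
$$
Averaging over $\pi^s$ and telescoping gives $\mathbb E^{\pi^s}[A+sL]\ge\mathbb E[\Phi^s_T(X_0)]$. Lemma 1 gives $\mathbb E^{\pi^s}[A]\le v$. ∎

In particular $B\le T$. Since $\Phi^s\ge0$, letting $s\to\infty$ gives $B\ge0$.

**Remark 1.** Equation (3) is the exponential-utility Bellman equation for the model $\bar M$ with the corrected reward $s\ell+\beta r-\log p(u\mid h)$. If the data are Markov, as they are for independently resampled contexts, then $\pi^s$ is state-based. The duality between such equations and relative-entropy constraints is classical [15]. Here the data determine the constraint.

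**Remark 2.** Suppose that the expert's log-probabilities are only within $\varepsilon$ of $\log g_t$. Then Lemma 1(a) and the bound $\mathbb E[V_0]\le v$ each lose $\varepsilon T$, so Theorem 1 holds with $v+2\varepsilon T$ in place of $v$.

### B. Tree Representation

A *prospect* $\alpha$ at a history $h$ of time $t$ is a C-MDP started at time $t$ in the last state of $h$, with some law for the context. It has a value $V(\alpha)=\mathbb E[V_t]$, which lies in $[0,(\beta+\log|\mathcal U|)(T-t)]$. Its expert generates a law $P_\alpha$ on continuations of $h$.

A *population* is a finite measure $\mu$ on a measurable family of prospects. We associate with it:

- its *size*, the total mass of $\mu$;
- its *data measure* $\int P_\alpha\,d\mu$;
- its *weight* $w(\mu)=\int e^{-V}d\mu$;
- its *tilted law* $e^{-V}\mu/w(\mu)$.

Populations can be added and scaled. A population of size one becomes a single prospect when $\alpha$ is stored in the context.

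A *tree* $\theta$ from $h$ to time $t'$ is a set of histories grown from $h$ by choosing exactly one outcome for each action at each node before time $t'$. A prospect $\alpha_{h'}$ is attached to each leaf $h'$. The tree is itself a prospect, whose context consists of $\theta$ and the current node. Let $R(h')$ be the reward accumulated from the root to $h'$.

**Lemma 2 (Populations of Trees).** A tree has value $V(\theta)=\log\sum_{\text{leaves }h'}e^{\beta R(h')+V(\alpha_{h'})}$. For a finite measure $\nu$ on trees, the weight of the population $e^V\nu$ is the mass of $\nu$. Its data measure on continuations through a history $h'$ of time $t'$ is
$$
e^{\beta R(h')}\int_{\{h'\in\theta\}}e^{V(\alpha_{h'})}P_{\alpha_{h'}}\,d\nu. \tag{5}
$$
If, given $h'\in\theta$, the leaf is drawn from the tilted law of $\mu$, then (5) is the data measure of $\mu$ multiplied by $e^{\beta R(h')}\nu(h'\in\theta)/w(\mu)$.

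*Proof.* Transitions within a tree are deterministic, so (1) gives the value. The expert's action probabilities telescope, and it reaches $h'$ with probability $e^{\beta R(h')+V(\alpha_{h'})-V(\theta)}$. Integrating against $e^V\nu$ gives (5). The last claim follows by substitution. ∎

The path probabilities are those of [16], and the cancellation of $e^V$ is related to the invariant likelihood ratios of [17]. The key point is that (5) does not depend on how different branches are coupled under $\nu$.

### C. Exact Identification in Deterministic C-MDPs

A C-MDP is *deterministic* if $Y_{t+1}$ is a function of $(Y_t,U_t)$. Its initial context is still random and arbitrary. In this subsection we condition on $X_0=x$. Set $c=1$ at time $T$, and define
$$
c(h,u)=\sum_om(u,o\mid h)c(h,u,o),\qquad c(h)=\min_uc(h,u),
$$
$$
\tilde M(o\mid h,u)=\frac{m(u,o\mid h)\,c(h,u,o)}{c(h,u)}.
$$

We also define quantile functions on $(0,1)$, starting from $\omega_h\equiv1$ at time $T$. Let $\omega_{h,u}$ be the quantile function of $e^{\beta r}\omega_{(h,u,o)}(\xi)$, where $o\sim\tilde M(\cdot\mid h,u)$ and $\xi$ is independent and uniform. Set $\omega_h=\sum_u\omega_{h,u}$.

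For a deterministic policy $\pi$, let $\tilde{\mathbb E}^\pi$ denote expectation under $\pi$ and $\tilde M$. Let $l_h$ be the corresponding quantile function of $L$ given $H_t=h$.

**Theorem 2 (Exact Deconfounding).** Under Assumption 1:

(a) A compatible deterministic C-MDP exists if and only if $c(h,u)=c(h)$ for all $h$ and $u$.

(b) For every such C-MDP, $\tilde M$ is its interventional kernel after its initial law is reweighted by $e^{-V_0}$.

(c) Over these C-MDPs, the values $\mathbb E^\pi[L]$ of a deterministic policy form a closed interval with upper endpoint
$$
c(x)\,\tilde{\mathbb E}^\pi\Big[e^{\beta R}L+\sum_{t=0}^{T-1}e^{\beta R_{0,t}}\sum_{u\ne\pi(H_t)}\int_0^1l_{H_t}(\xi)\,\omega_{H_t,u}(\xi)\,d\xi\Big]. \tag{6}
$$
The lower endpoint has $\omega_{H_t,u}(1-\xi)$ in place of $\omega_{H_t,u}(\xi)$.

*Proof.* A deterministic C-MDP induces a law $\mu$ on trees from $x$ to time $T$, and every such law arises in this way. Put $W=e^{V(\theta)}$ and $\nu=\mu/W$. By (5), compatibility means that
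$$
\nu(h\in\theta)=e^{-\beta R(h)}P(h\mid x)\,c(h) \tag{7}
$$
at time $T$. For every $u$, we have $\nu(h\in\theta)=\sum_o\nu((h,u,o)\in\theta)$. Backward induction therefore gives $c(h,u)=c(h)$ and (7) at all times. Taking ratios in (7) proves (b).

Conversely, suppose that the equalities in (a) hold. Let $q$ be any law on trees with kernel $\tilde M$, such as independent sampling at the nodes. Then $\nu=c(x)q$ satisfies (7). This proves (a) and shows that the compatible laws are exactly the laws $c(x)Wq$. They form a convex set, and $\mathbb E^\pi[L]=c(x)\mathbb E_q[WL]$.

For $h\in\theta$ at time $t$, let $W(h,u)$ be the sum of $e^{\beta R_{t,T}}$ over the leaves that extend $(h,u)$. Grouping the leaves by their first departure from $\pi$ gives
$$
W=e^{\beta R}+\sum_te^{\beta R_{0,t}}\sum_{u\ne\pi(H_t)}W(H_t,u), \tag{8}
$$
where $H_t$ and the rewards are taken along the path of $\pi$.

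We now use the convex order. One variable is below another in this order if and only if their means agree and each upper-tail integral of its quantile function is no larger [18, Sec. 3.A]. The order is preserved by mixing. Upper-tail integrals are subadditive, so a sum is below the variable obtained by adding the quantile functions of upper bounds on its terms [19].

By backward induction, $W(h,u)$ given $h\in\theta$ is therefore below $\omega_{h,u}(\xi)$ in convex order. The rearrangement inequality and summation by parts give
$$
\mathbb E_q[L\,W(h,u)\mid H_t=h]\le\int_0^1l_h\,\omega_{h,u}.
$$
With (8), this shows that (6) is an upper bound.

To attain it, first define random subtrees recursively. At each node $h$, draw one uniform $\xi$, and draw each branch conditionally on $W(h,u)=\omega_{h,u}(\xi)$. These subtrees have kernel $\tilde M$, and their branch sums have quantile functions $\omega_{h,u}$.

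Next, sample the path of $\pi$ from $\tilde M$. For each $t$, take $\xi_t$ that is uniform given $H_t$ and satisfies $L=l_{H_t}(\xi_t)$. For each $u\ne\pi(H_t)$, attach the branch just defined, conditioned on $W(H_t,u)=\omega_{H_t,u}(\xi_t)$. Given $H_t$, each branch has its correct law. The resulting $q$ thus has kernel $\tilde M$ and attains (6). Applying the argument to $-L$ gives the lower endpoint. ∎

**Remark 3.** By (b), planning in $\tilde M$ is planning in the true environment under an equivalent prior on contexts. Hence no policy of the planner dominates the resulting plan across contexts. If one such policy is optimal in every context, the plan is optimal in almost every context.

### D. Sharpness in General C-MDPs

We now show that (4) solves Problem 1 to leading order. The following assumption concerns only the C-MDP that generated the data. The competing compatible models remain unrestricted.

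**Assumption 2.** The data come from a fixed time-homogeneous C-MDP with finitely many contexts. Its initial law and transition kernel give every full state probability at least $\sigma>0$. The function $V^{(1)}(y)=\log\sum_ue^{\beta r(y,u)}$ is not constant.

Below, $C$ and $O(\cdot)$ hide constants that depend on this C-MDP and $\beta$, but not on $T$ or $s$. We take $T$ large and set
$$
n=\lceil T^{1/3}\rceil,\qquad T_1=T-n^2.
$$
We write $\operatorname{sp}f=\max f-\min f$. Let $\Psi_j$ denote (3) with $s=0$ and $\Pi(x)=\Delta(\mathcal U)$.

In the worst-case model, the context specifies a secret sequence of $n$ actions. The expert almost always follows it, whereas a planner almost never does and enters an unfavorable region. Steps 2 and 3 make the secret branch as valuable as the data allow. Step 4 designs the unfavorable region, and Step 5 matches $P$ exactly.

**Step 1: Establishing regularity of the data.**

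**Lemma 3.** There is $\kappa>0$ such that the following hold.

(a) $\operatorname{sp}V_t\le C$. All $P(x_0)$, all $p(u\mid h)$, and all nonzero $p(u,o\mid h)$ are at least $\kappa$. Every next state is possible after every $(h,u)$.

(b) There are $\varphi(s),\psi\ge0$ such that $|\Phi^s_j(h)-j\varphi(s)|\le C(1+s)$ and $|\Psi_j(h)-j\psi|\le C$ for every $h$ of time at most $T-j$.

(c) $v(h)=v+O(n)$ for every $h$ of time $n$.

*Proof.* (a) Positivity gives $\operatorname{sp}V_t\le\beta+(1-\sigma)\operatorname{sp}V_{t+1}$. Hence the spans are bounded and $g_t$ is bounded below. Given any history, each context has posterior probability at least $\sigma$. The claims follow.

(b) Let $V^{(j)}$ and $g^{(j)}$ be the value and policy with $j$ steps remaining. The same contraction gives $\operatorname{sp}(V^{(j+1)}-V^{(j)})\le\beta(1-\sigma)^j$, so $\log g^{(j)}$ converges geometrically. Consider two histories that end in the same state, possibly at different times and horizons. By this convergence and the posterior bound, the laws of their next $j$ steps agree within a constant factor, uniformly in $j$.

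Add $-\log P(h'\mid h)+\beta R+sL$, accumulated from $h$ to $h'$, to the value at each descendant $h'$. Then (3) only alternates the operations $-\log\sum_oe^{-(\cdot)}$ and $\max_a\sum_ua(u)(\cdot)$, and $P$ enters only through the terminal values. Both operations are monotone and commute with adding constants. Hence $\Phi^s_j$ differs by at most $C$ between the two histories.

Let $b_j$ be the infimum of $\Phi^s_j(h)$ over all histories and horizons. Every next state is reachable with probability at least $\kappa$, so $b_{j-1}\le\Phi_j^s(h)\le b_{j-1}+C(1+s)$. Thus $\Phi^s_j(h)=b_j+O(1+s)$, and (3) gives $b_{i+j}=b_i+b_j+O(1+s)$. Fekete's lemma, applied in both directions, yields $b_j=j\varphi(s)+O(1+s)$. The claim for $\Psi$ is a special case.

(c) Let $e_t(y)$ be the analogue of $v(h)$ for the process started at $Y_t=y$. It is an expected reward term plus a sum of conditional action entropies. By the chain rule, revealing one context lowers such a sum by at most $\log|\mathcal Z|$. Hence $v(h)$ is within $C$ of an average of $e_t$, and $e_t(y)$ is within $C$ of $\mathbb E^b[e_{t+1}(Y_{t+1})\mid y]$.

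It follows that $\operatorname{sp}e_t\le C+(1-\sigma)\operatorname{sp}e_{t+1}$, so $v(h)$ varies by $O(1)$ over histories of the same time. Finally, $v=\mathbb E^b[F_{0,n}+v(H_n)]$ and $0\le F_{0,n}\le Cn$. ∎

**Step 2: Revealing future noise without changing behavior.**

**Lemma 4.** There is a compatible C-MDP whose soft value is $V_t(Y_t)+N_t$, where $N_t$ is centered and independent of $(H_t,Y_t)$. For a constant $\rho>0$,
$$
\log\mathbb E[e^{-N_t}]\ge\rho(T-t-1).
$$
For $t\le T-2$, the variable $N_t$ has a density bounded by $C$.

*Proof.* Let $d=\operatorname{sp}V^{(1)}>0$. The function $V_t-V^{(1)}$ lies between the extremes of $V_{t+1}$, so $\operatorname{sp}V_t+\operatorname{sp}V_{t+1}\ge d$. Call $t$ *good* if $\operatorname{sp}V_{t+1}\ge d/2$. Of any two consecutive times, at least one is good.

At a good time, put $\eta(y')=V_{t+1}(y')-\mathbb E[V_{t+1}\mid y,u]$. Then $|\eta|\le C$ and $\mathbb E[\eta^2\mid y,u]\ge\sigma d^2/16$. Add independent uniform variables $\zeta_0,\dots,\zeta_{T-1}$ on $[-1,1]$ to the initial context. At good times, use the kernel
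$$
\mathsf P(y'\mid y,u)\Big(1+\frac{\varepsilon_0\zeta_t\,\eta(y')}{\mathbb E[\eta^2\mid y,u]}\Big),
$$
which is a probability kernel for a small constant $\varepsilon_0>0$.

This change shifts the expected next value by $\varepsilon_0\zeta_t$ for every $(y,u)$. By backward induction, the new value is $V_t+N_t$ with $N_t=\varepsilon_0\sum_{j\ge t\text{ good}}\zeta_j$, and the expert's policy is unchanged. Each $\zeta_t$ is centered and independent of the trajectory before its use, so the data law is unchanged. The claims follow with $\rho=\frac12\log(\sinh(\varepsilon_0)/\varepsilon_0)$. ∎

Let $\mu_h^\circ$ be the posterior population of this model given $h$. It has size one and data measure $P(\cdot\mid h)$. From now on, $\gamma(h)$ denotes its weight. Jensen's inequality gives
$$
\log\gamma(h)\ge-\mathbb E^b[V_t\mid h]+\rho(T-t-1). \tag{9}
$$
Iterating Lemma 1(c) gives $\gamma(x_0)\le e^{-\Psi_T(x_0)}$. With (9) and Lemmas 1(b) and 3(b), this yields
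$$
\mathbb E[\Psi_T(X_0)]\le v-\rho(T-1),\qquad \psi\le v/T-\rho/2. \tag{10}
$$

**Step 3: Explaining the data with nearly maximal soft value.**

We use truth-or-noise garbling [20]. Let $\mu$ have size one and mean value $\bar V$. For $\lambda\in[0,1]$, replace each prospect $\alpha$ by a lottery that runs $\alpha$ with probability $\lambda$ and otherwise runs a fresh draw from $\mu$. The resulting population $\mu^\lambda$ has the same data measure, and its values are $\bar V+\lambda(V-\bar V)$. Thus
$$
w(\mu^\lambda)=e^{-\bar V+D(\lambda)},\qquad D(\lambda)=\log\int e^{-\lambda(V-\bar V)}d\mu. \tag{11}
$$
The function $D$ is continuous and convex, with $D(0)=0$. We can therefore lower the logarithm of the weight by any $\delta\in[0,D(1)]$ using some $\lambda\ge1-\delta/D(1)$.

**Lemma 5.** Let $h_n$ be a history of time $n$. Let $P'$ be a law whose density with respect to $P(\cdot\mid h_n)$ depends only on $H_{T_1}$ and lies in $[1-1/T,(1-1/T)^{-1}]$. Then $P'$ is the data measure of a population of size one with mean value at least $v-C_1n^2$ and weight at least $e^{-v+\rho T/2}$. The constant $C_1$ does not depend on $P'$.

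*Proof.* The conditionals of $P'$ satisfy $p'=p\,(1+O(1/T))$. Set $w(h)=\gamma(h)$ at time $T_1$, and at earlier times set
$$
w(h,u)=\sum_oe^{-\beta r}p'(u,o\mid h)w(h,u,o),\qquad w(h)=\min_uw(h,u).
$$
Replacing $p'$ by $p$ changes $\log w$ by $O(1)$. Put $\tilde v(h)=\mathbb E^b[F_{t,T_1}+V_{T_1}\mid h]$. Lemma 1(b), Lemma 1(c), and (9) give
$$
\log w(h)\ge\log\gamma(h)-C\ge-\tilde v(h)+\rho(T-t-1)-C. \tag{12}
$$
By Lemmas 3(a) and 4, $\log\gamma$ varies by $O(1)$ at time $T_1$. By Lemma 3(b), $\log w$ then varies by $O(1)$ at each time. Hence $\log(w(h,u)/w(h))\le\delta$ for a constant $\delta$.

We build, by backward induction, populations $\mu_h$ of size one, weight $w(h)$, and data measure $P'(\cdot\mid h)$. Their values will have bounded densities, and (11) will satisfy $D(1)\ge\rho n^2/2$. At time $T_1$, the populations $\mu_h^\circ$ have these properties.

*Construction.* At an earlier history $h$, garble each child population $\mu_{(h,u,o)}$ so that its weight is multiplied by $w(h)/w(h,u)$. By the induction hypothesis, this is possible with
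$$
\lambda\ge1-2\delta/(\rho n^2). \tag{13}
$$
Scale the result by $p'(u,o\mid h)$ and call it $\mu_{u,o}$.

For each $u$, the measure $e^{-\beta r-V(\alpha)}\mu_{u,o}(d\alpha)$ on pairs $(o,\alpha)$ has mass $w(h)$. Let $q_u(\xi)$, $0<\xi<w(h)$, be the quantile function of $\beta r+V(\alpha)$ under this measure. Give $\xi$ Lebesgue measure, and for each $u$ draw $(o,\alpha)$ conditionally on $\beta r+V(\alpha)=q_u(\xi)$. This defines a measure $\nu$ on one-step trees. By Lemma 2, $\mu_h=e^V\nu$ has the required weight and data measure.

*An entropy inequality.* We use monotone transport, as in [21]. Write $V(\xi)=\log\sum_ue^{q_u(\xi)}$ and $g_u=e^{q_u-V}$. Let $f_u$ be the density of $\beta r+V(\alpha)$ under $\sum_o\mu_{u,o}$. It is bounded and has mass $p'(u\mid h)$.

Each $q_u$, and hence $V$, has difference quotients bounded below by a positive number. Thus $V$ has a bounded density $f$ under $\mu_h$. Differentiating the quantile identities gives, almost everywhere,
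$$
q_u'=e^{q_u}/f_u(q_u),\qquad V'=e^V/f(V),\qquad V'=\sum_ug_uq_u'.
$$
Therefore $1/f(V)=\sum_ug_u^2/f_u(q_u)$. Concavity of the logarithm and the identity $V=q_u-\log g_u$ yield
$$
V-\log f(V)\ge\sum_ug_u\big(q_u-\log f_u(q_u)\big).
$$

Let $G(h)$ be the mean of $V$ plus its differential entropy under $\mu_h$. Integrate the last inequality against $e^Vd\xi$. Entropy is concave under mixing over $o$, and garbling adds $\log\lambda$ to it. We obtain
$$
G(h)\ge\sum_{u,o}p'(u,o\mid h)\big[\beta r-\log p'(u\mid h)+\log\lambda_{u,o}+G(h,u,o)\big]. \tag{14}
$$

*Closing the induction.* Iterate (14) to time $T_1$. By (13), the terms $\log\lambda$ sum to at least $-CT/n^2\ge-Cn$. The entropy at time $T_1$ is at least $-C$ by Lemma 4. The entropy at $h$ is at most $\log(CT)$, because values lie in $[0,CT]$. Replacing $P'$ by $P$ costs $O(1)$. Hence
$$
\int V\,d\mu_h\ge\tilde v(h)-Cn.
$$
With (12), this gives $D(1)\ge\rho(n^2-1)-Cn\ge\rho n^2/2$, which closes the induction.

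Finally, $\tilde v(h_n)=v+O(n^2)$ by Lemma 3(c). The last display and (12) give the two claimed bounds. ∎

**Step 4: Constructing unfavorable dynamics.**

The next argument adapts Blackwell's approachability strategy [22] and adds a stopping rule that enforces one constraint on every path.

**Lemma 6.** Fix $K>0$. For large $T$ and each history of time $n$, there is a kernel $M'$ on the times $n\le t<T_1$, supported where $p>0$, such that:

(a) $A_{n,T_1}\le v-Kn^2$ on every path possible under $M'$, for all actions.

(b) $\mathbb E^\pi_{M'}[L_{n,T_1}]\le B+C(1+K)n^2$ for every $\pi\in\Pi$.

*Proof.* By (4) and Lemma 3(b), there is a constant $C_2$ such that
$$
\Phi^s_n(h)\le n(v+sB)/T+C_2(1+s)\qquad\text{for all }s>0.
$$
In a block of $n$ steps, with $j$ steps remaining, use the kernel
$$
M^s(o\mid h,u)=m(u,o\mid h)\,e^{-s\ell-\Phi^s_{j-1}(h,u,o)+\Phi^s_j(h,u)}. \tag{15}
$$
Define $\Delta=(A_{\rm block}-nv/T-C_2,\ L_{\rm block}-nB/T-C_2)$. Telescoping (15) shows that, for any $\pi\in\Pi$ and conditionally on the past,
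$$
\mathbb E[\Delta_1+s\Delta_2]\le0.
$$
Each term of $A$ is at most $C$. Its second moment is also at most $C$, since $m\ge\kappa e^{-\beta}$ on its support and $a\log^2a$ is bounded on $[0,1]$. Thus $\mathbb E|\Delta|^2\le Cn^2$.

Let $S$ be the sum of $\Delta$ over the completed blocks, and let $S^+$ be its coordinatewise positive part. At a block boundary $t$, start another block if
$$
t+n\le T_1\quad\text{and}\quad A_{n,t}+(T-t)\psi\le v-(K+1)n^2. \tag{16}
$$
In that block use $s=(1+S_2^+)/(1+S_1^+)$. At the first boundary $\tau$ where (16) fails, switch until $T_1$ to the kernel (15) built from $\Psi$.

(a) By (10), condition (16) holds at $t=n$. Each block adds at most $Cn$ to $A$. After the switch, telescoping shows that every action sequence adds at most $\Psi_{T_1-\tau}(H_\tau)\le(T-\tau)\psi+C$. Hence $A_{n,T_1}\le v-(K+1)n^2+O(n)$, which proves (a).

(b) The choice of $s$ gives $\mathbb E\langle S^+,\Delta\rangle\le-\mathbb E[\Delta_1+\Delta_2]\le Cn$. Also $|(S+\Delta)^+|^2\le|S^++\Delta|^2$. Each block thus increases $\mathbb E|S^+|^2$ by at most $Cn^2$. There are at most $n^2$ blocks, so $\mathbb E|S^+|\le Cn^2$ at time $\tau$.

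If the first condition in (16) fails, then $T-\tau\le n^2+n$. If the second fails, then by (10),
$$
\frac{\tau v}{T}+\frac\rho2(T-\tau)-(K+1)n^2<A_{n,\tau}\le S_1+\frac{\tau v}{T}+C_2n^2.
$$
Consequently $\mathbb E[T-\tau]\le C(1+K)n^2$. Since $L_{n,T_1}\le S_2+B+C_2n^2+(T-\tau)$, claim (b) follows. ∎

**Step 5: Matching the data exactly.**

**Theorem 3 (Sharpness).** Under Assumptions 1 and 2, there is a compatible C-MDP in which every $\pi\in\Pi$ satisfies $\mathbb E^\pi[L]\le B+CT^{2/3}$. Consequently,
$$
B\le\sup_{\pi\in\Pi}\inf_{\mathcal M}\mathbb E^\pi_{\mathcal M}[L]\le\inf_{\mathcal M}\sup_{\pi\in\Pi}\mathbb E^\pi_{\mathcal M}[L]\le B+CT^{2/3},
$$
where $\mathcal M$ ranges over all compatible C-MDPs.

*Proof.* Theorem 1 gives the lower bound. For the upper bound, we may assume that $T$ is large by increasing $C$. Put
$$
w_0=e^{-v+(C_1+1)n^2},\qquad K=C_1+2+\beta+\log|\mathcal U|.
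$$
In this proof, $h$ and $h^*$ denote histories of time $n$.

*The unfavorable population.* Grow a tree from $h$ to time $T_1$ by sampling outcomes independently from the kernel $M'$ of Lemma 6. Draw the prospect at each leaf $h'$ from the tilted law of $\mu^\circ_{h'}$. Let $\chi_h$ be $e^V$ times the law of this tree. Then $\chi_h$ has weight one, and its tilted law is the law of the tree.

By Lemma 2, the data measure of $w_0\chi_h$ has density $w_0e^{A_{n,T_1}}/\gamma(H_{T_1})$ with respect to $P(\cdot\mid h)$. Since $\gamma(H_{T_1})\ge e^{-(\beta+\log|\mathcal U|)n^2}$, Lemma 6(a) bounds this density by $e^{-n^2}\le1/T$.

Subtracting this data measure from $P(\cdot\mid h)$ leaves $(1-a_h)P'_h$, where $a_h\le1/T$ and $P'_h$ satisfies the hypothesis of Lemma 5. Let $\mu_h$ be the population given by that lemma, and let $\bar V_h$ be its mean value. It suffices to build a population at time zero whose data measure through each $h$ equals that of
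$$
P(h)(1-a_h)\mu_h+P(h)w_0\chi_h. \tag{17}
$$

*Trees with a secret path.* For each $h^*$, grow a tree to time $n$ that contains $h^*$, sampling all other outcomes independently from $\bar M$. At $h^*$, attach $\mu_{h^*}$ as a single prospect of value $\bar V_{h^*}$. At every other leaf $h$, attach an independent draw from the tilted law of $\chi_h$. Let $\nu_{h^*}$ be the law of this tree multiplied by
$$
(1-1/T)P(h^*)(1-a_{h^*})\,e^{-\beta R(h^*)-\bar V_{h^*}}.
$$
By Lemma 2, the population $\sum_{h^*}e^V\nu_{h^*}$ supplies, through $h$, the data measure of
$$
(1-1/T)P(h)(1-a_h)\mu_h+b_h\chi_h,\qquad b_h=e^{\beta R(h)}\sum_{h^*\ne h}\nu_{h^*}(h\in\theta).
$$
Lemma 5 gives $b_h\le e^{\beta n-v+C_1n^2}\le\kappa^{n+1}w_0\le P(h)w_0$.

*The remainder.* For any $\lambda\in[0,1]$, the missing part of (17) has the data measure of the nonnegative population
$$
T^{-1}P(h)(1-a_h)\mu_h^\lambda+(P(h)w_0-b_h)\chi_h. \tag{18}
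$$
By (11) and Lemma 5, its weight is at most $e^{-v+O(n^2)}$ at $\lambda=0$ and at least $e^{-v+\rho T/2-O(n)}$ at $\lambda=1$.

Let $q$ be the law of a tree to time $n$ with root drawn from $P(x_0)$ and outcomes sampled independently from $\bar M$. Then $\kappa^{n+1}\le q(h\in\theta)\le1$. By continuity, for each $h$ we can choose $\lambda$ so that (18) has weight
$$
e^{-v+\rho T/4}\,e^{\beta R(h)}\,q(h\in\theta).
$$
Draw each leaf from the tilted law of (18), and set $\nu=e^{-v+\rho T/4}q$. By Lemma 2, $e^V\nu$ supplies exactly the missing data measure.

The population $e^V(\nu+\sum_{h^*}\nu_{h^*})$ thus has data measure $P$. In particular it has size one, and it defines a compatible C-MDP.

*The planner's score.* Under $\nu_{h^*}$, we have $V\ge\beta R(h^*)+\bar V_{h^*}$. The constructed population therefore dominates
$$
\sum_{h^*}e^{\beta R(h^*)+\bar V_{h^*}}\nu_{h^*}.
$$
This component has mass at least $1-2/T$. It gives $h^*$ mass at most $P(h^*)$, and given $h^*$ the tree has its original sampling law.

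Since $p(u\mid\cdot)\le1-\kappa$, the probability that a policy follows the secret path in this component is at most
$$
\sum_{h^*}P(h^*)\prod_{t<n}\pi(u_t^*\mid h_t^*)\le(1-\kappa)^n\sum_{h^*}P(x_0^*)\prod_{t<n}\pi(u^*_t\mid h_t^*)\bar M(o_t^*\mid h_t^*,u_t^*)=(1-\kappa)^n.
$$
Otherwise, its outcomes follow $M'$ from time $n$ to time $T_1$. Lemma 6(b) now gives
$$
\mathbb E^\pi[L]\le B+Cn^2+n+n^2+T\big(2/T+(1-\kappa)^n\big)\le B+C'T^{2/3}.\qquad∎
$$

Mixtures of compatible C-MDPs are compatible. The possible returns of a fixed state-based policy therefore form an interval, and Theorem 3 determines both endpoints up to $O(T^{2/3})$.

### E. Learning From Finitely Many Trajectories

**Corollary 1.** Let Assumptions 1 and 2 hold, and let $\varepsilon,\delta\in(0,1/2)$. From $\operatorname{poly}(1/\varepsilon)\log(T/\delta)$ independent trajectories, one can compute a policy in $\Pi$ in time polynomial in $T$, $1/\varepsilon$, and $\log(1/\delta)$. With probability at least $1-\delta$, its expected score is at least $B-C(\varepsilon T+1)$ in every compatible C-MDP. The exponents and tuning constants depend on the model in Assumption 2.

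*Proof.* An update of the context posterior multiplies by a nonnegative diagonal matrix and then by a matrix with entries in $[\sigma,1]$. By Birkhoff's theorem [23], it contracts the Hilbert projective metric by a factor at most $(1-\sigma)/(1+\sigma)$. Hence the time and the last $k=O(\log(1/\varepsilon))$ steps determine $\log p(u,o\mid h)$ to within $\varepsilon$.

Each possible window, together with its next step, has probability at least $\kappa^{O(k)}$. Chernoff and Hoeffding bounds then give window-based estimates with the correct support, $|\log(\hat p/p)|\le2\varepsilon$, and $|\hat v-v|\le3\varepsilon T$. Solving (3) on windows gives $|\hat\Phi^s_T-\Phi^s_T|\le2\varepsilon T$. The proof of Theorem 1 shows that the estimated greedy policy scores at least $(\mathbb E[\hat\Phi^s_T(X_0)]-v-2\varepsilon T)/s$.

Since $\Phi_T^s\le\Psi_T+sT$, (10) lets us restrict (4) to $1/s\le2/\rho$. The objective in (4) is $CT$-Lipschitz in $1/s$, because $\lambda\mapsto-\lambda\log\sum_om_oe^{-y_o/\lambda}$ has derivative in $[0,\beta+\log(1/\kappa)]$. We maximize its estimate over an $\varepsilon$-grid for $1/s$. By Lemma 3(b), evaluating at one fixed initial state costs only $O(1)$. ∎

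## IV. Numerical Example

We consider a treatment problem with one observed state and $\beta=\log9$. Standard care gives reward $1/2$. Aggressive treatment gives reward $1$ if the patient is currently responsive and $0$ otherwise. Responsiveness is independent across steps, has probability $0.3$, and is seen only by the clinician. Assumption 2 holds.

The clinician treats aggressively with probability $3/4$ when the patient is responsive and $1/4$ otherwise. This gives the following data law.

| Action and reward | $p$ | $m$ |
|---|---|---|
| Standard, $1/2$ | $0.600$ | $0.200$ |
| Aggressive, $1$ | $0.225$ | $0.025$ |
| Aggressive, $0$ | $0.175$ | $0.175$ |

The behavior-averaged model gives aggressive treatment a success rate of $0.5625$ and wrongly prefers it. A sensitivity model that includes the unconfounded case cannot exclude this value.

Here $v/T\approx1.8266$. For the policy that always treats aggressively, (4) with $\ell=r$ and $\ell=1-r$ confines the average reward $a$ to the set
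$$
a\log\frac{a}{0.025}+(1-a)\log\frac{1-a}{0.175}\le\frac vT,
$$
which is approximately $[0,0.386]$. Under Assumption 1, the data law therefore proves that standard care is better, whatever the hidden context process. By Theorem 3, this interval is sharp as $T\to\infty$.

The same data arise from a deterministic C-MDP in which all responses are drawn in advance. Theorem 2 applies with a surrogate success rate of $1/8$. Among deterministic models, (6) identifies the true average reward $0.3$ at $T=1$ and gives the exact range $[0.2325,0.3]$ at $T=2$.

## V. Conclusion

We determined what confounded data imply when they come from a MaxCausalEnt expert. For deterministic dynamics, they identify a causal surrogate and exact value bounds. For general dynamics, a risk-sensitive Bellman equation on the behavior-averaged model gives a guarantee for all hidden contexts, and this guarantee is optimal to leading order for mixing data.

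The results require a known temperature and an expert who optimizes the recorded reward. For a permanently fixed context with stochastic transitions, Theorem 1 applies, but we have not proved sharpness. That case and the optimal order of the remainder in Theorem 3 remain open.
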